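# Counter-Querying for Cooperative Probabilistic Commitments: A Quadratic Saving under a Shared Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Two cooperative agents can choose a probabilistic commitment by having the provider list options and the recipient select one. We ask how much communication the choice requires if the agents may say anything. We use the model of Zhang, Durfee, and Singh, scale the recipient's return to an interval of length one, and assume that both agents know the prior over recipients. For horizon $H$ and tolerated loss $\epsilon$, let $K=\epsilon^{-1/2}\min\{H,1/\epsilon\}$. Querying by the provider alone can require $\Omega(K)$ offers, however many rounds it uses. We give a polynomial-time protocol with one query and one *counter-query* that always finds an $\epsilon$-optimal commitment and exchanges $O(\sqrt K)=O(\epsilon^{-3/4})$ offers and counteroffers in expectation. In the worst case over priors, no protocol does better by more than a factor $O(\log(H/\epsilon))$. The opening query is the result of an election among the possible recipients. In the same message format, opening with the query of highest expected utility can force polynomially more communication.

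## 1 Introduction

A probabilistic commitment lets two agents plan separately. The *provider* promises to enable a precondition by some time with some probability, and the *recipient* plans around that promise (Xuan and Lesser 1999; Witwicki and Durfee 2007). Cooperative agents want the promise with the largest summed value. Each knows only its own part of the sum, so they must communicate.

Zhang, Durfee, and Singh (2021), henceforth ZDS, organize this communication as a query. The provider uses a prior over the recipient's environment to compose a short list of commitments, annotated with its own values, and the recipient selects the best. ZDS study how to compose the list so as to maximize the expected utility of selection (EUS). They mention further rounds and reassigned roles as possible extensions.

We ask what the choice of a commitment costs when the form of the conversation is left open. In the restaurant example of ZDS, the chef proposes a few serving times. A real waiter could also answer with something that the chef did not think to propose. The difficulty is that the waiter does not know the chef's costs, and so has no obvious way to tell which suggestions are worth making.

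Our main contribution is a query that tells it. The provider treats the possible recipients as voters and offers a set of commitments to which no omitted commitment is preferred by many voters. The recipient can then deduce that an omitted commitment is useful only if it values that commitment unusually highly. A typical recipient is unusual in few places, so its reply is short.

With a shared prior and recipient returns of range one, $k$ offers draw $O(1+K/k)$ counteroffers in expectation (Theorem 2). This tradeoff is optimal up to a logarithmic factor (Theorem 5). Extra rounds of provider queries cannot achieve it (Theorem 6), and neither can a single reply to an EUS-maximizing query (Theorem 7). A shared sample of earlier recipients can stand in for the prior (Theorem 3), and we quantify the cost of a wrong prior (Theorem 4).

## 2 Related Work

Witwicki and Durfee (2007) search for commitments heuristically. ZDS prove the structural properties of commitment values that we start from. Following Viappiani and Boutilier (2010), they use submodularity to approximate the best query of a given size. Their guarantee compares one query with another, whereas ours compares a conversation with the optimal commitment. Nisan and Segal (2005; 2006) study the communication needed for efficient allocation, and show that a fixed query format can be far from optimal in auctions.

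The closest technical precedent concerns set disjointness. Babai, Frankl, and Simon (1986) showed that roughly $\sqrt n$ bits are necessary and sufficient when the two subsets of an $n$-element universe are independent. Bottesch, Gavinsky, and Klauck (2015) obtained $\Theta(\sqrt{n(1+I)})$ for inputs with mutual information $I$, along with a nearly optimal two-round protocol. Hunter et al. (2026) sharpened the dependence on the error. Our square root has the same origin, and our lower bounds reduce from this problem. Those protocols, however, decide a Boolean question. Applying them directly would require a search over the optimal value and a universe of $\Theta(H/\epsilon^2)$ time, probability, and value triples. Our protocol optimizes in one exchange and never errs, and its number of offers is bounded independently of $H$.

Our opening query comes from social choice. Elkind, Lang, and Saffidine (2015) introduced Condorcet winning sets. Jiang, Munagala, and Wang (2020), building on Cheng et al. (2019), proved the existence result that we use, and Charikar et al. (2025) improved its constant. Amanatidis et al. (2022) used such committees to choose value queries in the study of distortion. Our analysis also borrows the sampling argument of Clarkson and Shor (1989), and Dudley's (1974) idea of discretizing position and slope together.

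## 3 Decision-Theoretic Commitments

We recall the model of ZDS. The provider and the recipient have separate finite Markov decision processes (MDPs) with horizon $H\ge2$. They share a binary feature $u$, controlled by the provider, which starts at $u^-$ and can flip permanently to $u^+$.

**The provider's value.** A commitment $c=(T,p)$, with $T\in\mathcal T=\{1,\dots,H\}$ and $p\in[0,1]$, requires $u=u^+$ at time $T$ with probability at least $p$. It is *feasible* if some policy meets this requirement, and $v^{\rm p}(c)$ is the largest expected return of such a policy. Lowering $p$ or raising $T$ weakens the requirement, so it preserves feasibility and does not lower $v^{\rm p}$.

**The recipient's value.** The recipient's value $v^{\rm r}(T,p)$ is its optimal expected return when $u$ flips at time $T$ with probability $p$ and otherwise never flips. Each policy's return is affine in $p$, and $v^{\rm r}(T,\cdot)$ is the maximum of these affine functions.

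**Assumption 1.** (a) From every local state, the recipient's optimal value with $u$ fixed at $u^+$ is at least its optimal value with $u$ fixed at $u^-$. (b) The recipient's total reward in an episode lies in an interval of length one.

This assumption holds throughout. Part (a) is that of ZDS, whose Theorem 2 shows that it makes $v^{\rm r}$ non-decreasing in $p$. Part (b) fixes the unit in which loss is measured. The provider's rewards are unrestricted.

Neither agent's value at $p=0$ depends on $T$, and we subtract these constants. Then $v^{\rm p}\le0$, $0\le v^{\rm r}\le1$, and $v^{\rm r}$ is 1-Lipschitz in $p$. The null commitment $(1,0)$ is worth zero to both agents. We include it in every commitment query without counting it.

**Protocols.** Let $v^{\rm p+r}=v^{\rm p}+v^{\rm r}$, and let $v^*\ge0$ be its maximum over feasible commitments. Each agent knows its own MDP, and both know a prior $\mu$ over $N$ candidate MDPs for the recipient. (ZDS require only the provider to know $\mu$.) A protocol is a possibly randomized exchange of messages that determines a feasible commitment $c$. Its *loss* is $v^*-v^{\rm p+r}(c)$. For $\epsilon\in(0,1]$, put
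$$K=\epsilon^{-1/2}\min\{H,1/\epsilon\}.$$
For small $N$, the recipient could simply name its MDP. We seek communication bounds that do not depend on $N$.

## 4 Counter-Queries

All proofs are in the appendix.

### 4.1 Undominated Queries

Consider first any finite set $\mathcal A$ of options, where option $c$ is worth $a(c)$ to the provider. A recipient of *type* $f$ values it at $f(c)$. Given a nonempty query $\mathcal Q\subseteq\mathcal A$, define
$$f[\mathcal Q]=\max_{c\in\mathcal Q}\big(a(c)+f(c)\big),\qquad d_f(c)=f(c)-f[\mathcal Q].$$
Thus $d_f(c)$ is the provider cost below which $c$ would improve on the query. Anyone who sees the annotated query can compute it for every type. We call $\mathcal Q$ *$q$-undominated* if
$$\mu\{f:\ a(c)+d_f(c)>0\}\le q\quad\text{for every }c\in\mathcal A. \tag{1}$$

**Lemma 1** (after Jiang, Munagala, and Wang 2020). For every integer $k\ge1$, a $(48/k)$-undominated query with at most $k$ options exists and can be computed in polynomial time.

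Condition (1) carries information about the options that were *not* offered. If $c$ improves on the query for type $f$, it also does so for every type $g$ with $d_g(c)\ge d_f(c)$. Hence $f$ must be among the top $q$ fraction of types at $c$. The recipient can check this without knowing $a(c)$, which already gives a result for arbitrary values.

**Theorem 1.** Suppose the agents choose from a public list of $n$ options, of which the provider privately knows a nonempty feasible subset. Values are arbitrary reals, and the recipient's type is drawn from a shared prior of finite support. The agents find an exactly optimal option if the provider sends the query of Lemma 1 and the recipient replies with suitably chosen annotated options, at most $1+48n/k$ of them in expectation.

### 4.2 Efficient Counter-Queries for Commitments

A grid of commitments with spacing $\epsilon$ has about $H/\epsilon$ points. We now replace this number by $K$, using the structure of commitment values.

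**Offers.** Let $\eta=1/\lceil5/\epsilon\rceil$ and $\mathcal G=\mathcal T\times\{0,\eta,\dots,1\}$. Let $\mathcal A$ consist of the feasible $c\in\mathcal G$ with $v^{\rm p}(c)\ge-1$, and let $a(c)$ be $v^{\rm p}(c)$ rounded down to a multiple of $\eta$. A promise for time $T$ is also a promise for every later time, so we define the recipient's type by
$$f(T,p)=\max_{T'\ge T}v^{\rm r}(T',p).$$
We also use $f$ to name the recipient itself. Note that $f[\mathcal Q]\in[0,1]$ and $d_f(c)\in[-1,1]$.

**Counteroffers.** Given $c=(T,p)$, let $T'\ge T$ attain the maximum above. Let $\ell$ be the affine return function of a policy that is optimal for $(T',p)$, taking $\ell=0$ if $p=0$. Then
$$\ell(p)=f(c),\qquad \ell\le v^{\rm r}(T',\cdot)\le f(T'',\cdot)\ \text{ for all }T''\le T'. \tag{2}$$
Since $\ell(0)\le0\le\ell(p)$, Assumption 1(b) places the slope of $\ell$ in $[0,1]$ and its intercept in $[-1,0]$. Round both down to multiples of $\eta$ to obtain $\hat\ell$, so that $\ell-2\eta\le\hat\ell\le\ell$ on $[0,1]$. The *counteroffer at $c$* is $(T',\hat\ell)$. It guarantees the provider a value at every probability, so the recipient need not know which probabilities are feasible.

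Call $c\in\mathcal G$ *distinctive* for $f$ if
$$\mu\{g:\ d_g(c)\ge d_f(c)-\eta\}\le q. \tag{3}$$

> **Algorithm 1: Query and counter-query.** Input: $k\ge1$, with $q=48/k$. Ties are broken by fixed rules.
>
> 1. The provider sends the query $\mathcal Q\subseteq\mathcal A$ of Lemma 1, annotated with $a$.
> 2. The recipient scans its distinctive commitments in order of non-increasing time. At $c=(T,p)$, it selects the counteroffer at $c$ unless a previously selected counteroffer has $\hat\ell(p)\ge f(c)-3\eta$.
> 3. The recipient sends the selected counteroffers, together with the counteroffer at a commitment attaining $f[\mathcal Q]$.
> 4. The provider maximizes $v^{\rm p}(T',p)+\hat\ell(p)$ over received counteroffers $(T',\hat\ell)$ and feasible $(T',p)\in\mathcal G$. It announces the maximizing commitment.

**Length of the counter-query.** Let $W_f$ be the set of commitments at which step 2 selects a counteroffer. Each grid commitment is rarely distinctive, but counting grid points would bring back the factor $H/\epsilon$. We show instead that the selections of *different* recipients compete for the same limited room. Put
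$$\Lambda=\lceil\eta^{-1/2}\rceil\min\{H,8/\eta\}=O(K).$$

**Lemma 2.** Let $(T_i,p_i,d_i,\lambda_i)\in\mathcal T\times[0,1]\times[-1,1]\times[0,1]$ for $i=1,\dots,m$, and write $L_i(p)=d_i+\lambda_i(p-p_i)$. Suppose that for all $i<j$:

- (a) $d_i>L_j(p_i)+\eta$;
- (b) if $T_i=T_j$, then $d_j\ge L_i(p_j)$.

Then $m\le\Lambda$.

**Lemma 3.** Fix the annotated query. Every recipient has $|W_f|\le\Lambda$. Moreover, let $\rho>0$, and let $\nu$ be a distribution over recipients such that $\nu\{g:d_g(c)\ge d_f(c)-\eta\}\le\rho$ for every $f$ and every $c\in W_f$. Then $\mathbb E_{f\sim\nu}|W_f|\le4\rho\Lambda$.

**Theorem 2.** Algorithm 1 has loss at most $\epsilon$ for every provider and every recipient, including recipients outside the support of $\mu$. It sends at most $k$ offers. For every provider, a recipient drawn from $\mu$ sends at most $1+192\Lambda/k$ counteroffers in expectation. Each item takes $O(\log(H/\epsilon))$ bits, and the computation is polynomial in the MDP sizes, $N$, $k$, and $1/\epsilon$.

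In particular, $k=\lceil\sqrt K\rceil$ gives an expected total of
$$O(\sqrt K)=O\big(\min\{H^{1/2}\epsilon^{-1/4},\ \epsilon^{-3/4}\}\big)$$
items.

### 4.3 Imperfect Priors

The prior affects only the length of the conversation, and a common record of earlier recipients is enough to keep it short.

**Theorem 3.** Fix any provider, and let the recipient be drawn from an unknown distribution $\nu$, possibly of infinite support. Let $\mu$ be the empirical distribution of $N$ further independent draws from $\nu$, known to both agents. There is an absolute constant $C$ such that, if $N\ge Ck^2\log(H/\epsilon)$, then Algorithm 1 sends $O(1+K/k)$ counteroffers in expectation over the sample and the recipient.

A wrong prior can be repaired with further rounds. A recipient whose reply would be long says only that, and both agents condition on this news. Below, $D$ denotes relative entropy in bits.

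**Theorem 4.** There is a protocol, depending only on $\mu$ and $\epsilon$, with the following property. For every provider and every distribution $\nu$ on the support of $\mu$, it has loss at most $\epsilon$ and sends
$$O\Big(\sqrt{K\,(1+D(\nu\|\mu))}\Big)$$
items in expectation when the recipient is drawn from $\nu$. Consequently, if the two MDPs have mutual information $I$ and $\mu$ is the recipient's marginal distribution, it sends $O(\sqrt{K(1+I)})$ items in expectation.

## 5 Lower Bounds

Our lower bounds address three questions:

- Can some other protocol be much shorter?
- Can the provider obtain the same saving by asking more often?
- Can the opening query be chosen by maximizing EUS?

In this section $\epsilon$ is below a sufficiently small absolute constant, and protocols may depend on the distribution of instances. Let $B^{\rm p}$ and $B^{\rm r}$ be the expected numbers of bits sent by the provider and the recipient.

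**Theorem 5.**

- (a) For each $k\in[1,K]$, there are independent distributions of providers and recipients under which every protocol with expected loss at most $\epsilon$ has $B^{\rm p}+1=\Omega(k)$ or $B^{\rm r}+1=\Omega(K/k)$.
- (b) For each $I\in[0,K]$, there is a joint distribution with mutual information at most $I$ under which every such protocol has $B^{\rm p}+B^{\rm r}=\Omega(\sqrt{K(1+I)})$.

Theorems 2 and 4 are therefore optimal up to the bits per item. Taking $I=K$ shows that the saving needs some assumption on the prior.

Call a protocol *provider-led* if the provider offers commitments over any number of rounds and makes the final choice, and the recipient's answers depend on its MDP only through its values for the commitments offered so far. This includes repeated querying in the format of ZDS.

**Theorem 6.** There are a provider and a shared prior for which every provider-led protocol with expected loss at most $\epsilon$ makes $\Omega(K)$ offers in expectation.

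Finally, recall that the EUS of a query is $\mathbb E_\mu\max_{c\in\mathcal Q}v^{\rm p+r}(c)$.

**Theorem 7.** Let $H\ge1/\epsilon$. For each integer $k\ge1$, there are independent distributions of providers and recipients with the following property. Suppose the provider opens with an EUS-maximizing set of $k$ commitments annotated with its values, the recipient sends one arbitrary message, and the provider then announces the commitment. If the expected loss is at most $\epsilon$, then $k+B^{\rm r}=\Omega(\epsilon^{-15/16})$.

At $H=\lceil1/\epsilon\rceil$, Algorithm 1 uses $O(\epsilon^{-3/4}\log(1/\epsilon))$ bits in this same format. The gap arises because EUS can spend the whole query on recipients with much at stake, leaving the others uninformed. Condition (1) counts recipients without regard to their stakes.

## 6 Discussion

Under a shared prior, one counter-query reduces the cost of choosing a commitment quadratically, and further conversation gains at most a logarithmic factor in the worst case. It also changes the purpose of the opening query, which must now tell the recipient what is worth mentioning.

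Our results concern the commitment objective of ZDS, which can differ from the value of unrestricted joint planning. They are asymptotic: we have not optimized constants or run experiments. It remains open whether the logarithmic factor can be removed, and how the cost grows when several recipients rely on one provider.

# Appendix

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

We repeat the argument of Cheng et al. (2019) and Jiang, Munagala, and Wang (2020) in a form that covers weights, ties, and running time.

Fix a set $V$ of types of mass $w>0$ and an integer $m\ge1$. Consider the zero-sum game in which one player picks $S\in\mathcal A^m$, the other picks $c\in\mathcal A$, and the second receives
$$\mu\{f\in V:\ a(c)+f(c)>f[S]\}.$$
Against any distribution of $c$, draw the entries of $S$ independently from that distribution. By symmetry, $c$ is strictly the best of the $m+1$ draws for a given type with probability at most $1/(m+1)$. So some $S$ concedes at most $w/(m+1)$, and the method of conditional expectations finds one. With these responses, multiplicative weights (Freund and Schapire 1999) produces in polynomial time a lottery over $S$ that concedes at most $w/m$ against every $c$.

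Say that $f$ is *content* with $S$ if a draw $S'$ from the lottery has $f[S']\le f[S]$ with probability at least $1/2$. Each type is content with a random $S$ with probability at least $1/2$. Hence some $S$ in the support makes at least half the mass of $V$ content. A content type that strictly prefers $c$ to $S$ also strictly prefers $c$ to $S'$ with probability at least $1/2$. For each $c$, such types therefore have mass at most $2w/m$.

Start with all types. At stage $j=0,1,\dots$, apply this step with $m_j=\lfloor(2/3)^jk/3\rfloor$, add $S$ to the query, and remove the content types. Stop when no types remain or at the first $J$ with $m_J=0$. The query has at most $\sum_jm_j\le k$ members. If it is empty, add any option.

Fix $c$. The mass entering stage $j<J$ is at most $2^{-j}$, and $m_j\ge(2/3)^jk/6$. The types removed at that stage thus contribute at most $12(3/4)^j/k$ to (1). The types never removed have mass at most $2^{-J}\le3(3/4)^J/k$. The total is at most $48/k$. ∎

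### A.2 Proof of Theorem 1

Let $\mathcal A$ be the feasible options and $q=48/k$. The recipient reports its value for the best option in the query, and for each listed $c$ with $\mu\{g:d_g(c)\ge d_f(c)\}\le q$.

If a feasible $c$ improves on the query, then every $g$ with $d_g(c)\ge d_f(c)$ has $a(c)+d_g(c)>0$. By (1), $c$ is reported. The provider can therefore identify an optimal option.

For fixed $c$, consider the types that pass the test, and let $f_0$ be one with the smallest $d_{f_0}(c)$. They all lie in $\{g:d_g(c)\ge d_{f_0}(c)\}$, which has mass at most $q$. Summing over $c$ gives the bound. ∎

### A.3 Proof of Lemma 2

Partition $[0,2]$ into $\lceil\eta^{-1/2}\rceil$ intervals of length at most $2\sqrt\eta$. Group the indices by the interval that contains $t_i=p_i+\lambda_i$. Fix a group, let $t$ be the midpoint of its interval, and put
$$e_i=d_i+\tfrac12(t-p_i)^2\in[-1,3].$$
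For $i<j$ in the group, write $x=p_i-p_j$. By (a),
$$e_i-e_j>\eta+\tfrac12x^2-(t-t_j)x\ \ge\ \eta-\tfrac12(t-t_j)^2\ \ge\ \eta/2.$$
Since $8/\eta$ is an integer, the group has at most $8/\eta$ members.

If $i<j$ and $T_i=T_j$, adding (a) and (b) gives $(\lambda_i-\lambda_j)(p_i-p_j)>\eta$. The two factors have the same sign, so
$$|t_i-t_j|=|\lambda_i-\lambda_j|+|p_i-p_j|>2\sqrt\eta.$$
Hence the members of a group have distinct times, and there are at most $H$ of them. ∎

### A.4 Proof of Lemma 3

Take any recipients $f_1,\dots,f_n$. Say that a pair $(s,c)$ with $c\in W_{f_s}$ *survives* if
$$d_{f_r}(c)<d_{f_s}(c)-\eta\quad\text{for all }r\ne s.$$
We claim that at most $\Lambda$ pairs survive.

List the survivors by non-decreasing time, placing pairs with the same $s$ in the reverse of their scanning order. If the $j$th survivor is $(s,c_j)$ with $c_j=(T_j,p_j)$, let $\ell_j$ be the unrounded line of its counteroffer. Set $d_j=d_{f_s}(c_j)$ and $L_j=\ell_j-f_s[\mathcal Q]$. By (2), $L_j(p_j)=d_j$ and
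$$L_j(p)\le d_{f_s}(T,p)\quad\text{for all }T\le T_j\text{ and all }p. \tag{4}$$
Let $i<j$, and let the $i$th survivor be $(r,c_i)$. We check the hypotheses of Lemma 2.

*Case $r\ne s$.* Survival and (4) give $d_i>d_{f_s}(c_i)+\eta\ge L_j(p_i)+\eta$, which is (a). If $T_i=T_j$, the same argument with $i$ and $j$ exchanged gives (b).

*Case $r=s$.* The scan selected $c_i$ after $c_j$, so
$$f_s(c_i)>\hat\ell_j(p_i)+3\eta\ge\ell_j(p_i)+\eta,$$
which is (a). If $T_i=T_j$, then (4) applied to $L_i$ gives (b).

Lemma 2 proves the claim. With $n=1$ every pair survives, so $|W_f|\le\Lambda$.

Now draw $n=\lceil1/(2\rho)\rceil$ recipients independently from $\nu$. Given $f_s$, each pair $(s,c)$ fails to survive with probability at most $(n-1)\rho\le1/2$. Therefore $\frac n2\mathbb E_\nu|W_f|\le\Lambda$, and $\mathbb E_\nu|W_f|\le4\rho\Lambda$. ∎

### A.5 Proof of Theorem 2

**Proof of the loss bound.** Suppose $c=(T,p)\in\mathcal A$ and the provider receives $(T',\hat\ell)$ with $T'\ge T$. Then $(T',p)$ is feasible and $v^{\rm p}(T',p)\ge a(c)$. Counteroffers never overstate the recipient's value, so the announced commitment has joint value at least
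$$a(c)+\hat\ell(p). \tag{5}$$

An optimal commitment has $v^{\rm p}\ge-1$, because $v^*\ge0$ and $v^{\rm r}\le1$. Rounding its probability down gives $c=(T,p)\in\mathcal A$ with $a(c)+f(c)\ge v^*-2\eta$.

If $a(c)+d_f(c)\le\eta$, then $f[\mathcal Q]\ge v^*-3\eta$. Applying (5) at the commitment attaining $f[\mathcal Q]$ gives joint value at least $f[\mathcal Q]-2\eta\ge v^*-5\eta$.

Otherwise, every $g$ with $d_g(c)\ge d_f(c)-\eta$ has $a(c)+d_g(c)>0$. By (1), $c$ is distinctive. Once the scan has processed $c$, some selected counteroffer has $T'\ge T$ and $\hat\ell(p)\ge f(c)-3\eta$. Again (5) is at least $v^*-5\eta$. In both cases the loss is at most $5\eta\le\epsilon$.

**Proof of the cost bounds.** By (3), Lemma 3 applies with $\nu=\mu$ and $\rho=48/k$. Step 3 adds one counteroffer. Every item consists of a time and at most two multiples of $\eta$ in $[-1,1]$.

The grid has $O(H/\epsilon)$ points. At each point, the provider's value is the optimum of a linear program over occupancy measures, as in ZDS. Each recipient's value and line come from dynamic programming. Lemma 1 and the remaining steps take polynomial time given these tables. ∎

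### A.6 Proof of Theorem 3

For $k\le96$, use $|W_f|\le\Lambda$. Otherwise $2q<1$. For each possible annotated query and each $c\in\mathcal G$, let $\theta$ be the largest number with $\nu\{g:d_g(c)\ge\theta\}\ge2q$. By the Chernoff bound,
$$\mu\{g:d_g(c)\ge\theta\}>q$$
except with probability $e^{-qN/4}$. There are $\exp(O(k\log(H/\epsilon)))$ pairs of a query and a commitment. For large enough $C$, the inequality thus holds for all pairs at once with probability at least $1-1/k$.

On that event, any $c$ that is distinctive for any $f$ has $d_f(c)-\eta>\theta$. Lemma 3 then applies to $\nu$ with $\rho=2q$, whichever query was chosen. Off that event, $|W_f|\le\Lambda$. The expected number of counteroffers is at most $1+8q\Lambda+\Lambda/k$. ∎

### A.7 Proof of Theorem 4

Set $\mu_1=\mu$. In phase $t$, run Algorithm 1 with prior $\mu_t$ and $k_t=\lceil\sqrt{\Lambda/t}\rceil$, with one change. If $|W_f|>768\Lambda/k_t$, the recipient sends only "pass". Both agents can compute which candidates would pass, and they let $\mu_{t+1}$ be $\mu_t$ conditioned on that set.

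Let $\tau$ be the first phase without a pass. Since $|W_f|\le\Lambda$, we have $\tau\le\Lambda$. The loss is at most $\epsilon$ by Theorem 2, and the number of items is at most
$$\sum_{t\le\tau}(k_t+1)+768\Lambda/k_\tau+2=O(\sqrt{\Lambda\tau}).$$

Fix the provider. By Lemma 3 and Markov's inequality, a pass has probability at most $1/4$ under $\mu_t$. Thus $\mu\{\tau>t\}\le4^{-t}$, and $\mathbb E_\mu2^\tau\le4$. We transfer this exponential tail to $\nu$, much as Hunter et al. (2026) transfer an exponentially small error. The variational inequality for relative entropy gives
$$\mathbb E_\nu\tau\le D(\nu\|\mu)+\log_2\mathbb E_\mu2^\tau\le D(\nu\|\mu)+2.$$
Jensen's inequality proves the first claim. For the second, let $\nu$ be the recipient's conditional distribution given the provider. The average of $D(\nu\|\mu)$ is $I$, and Jensen's inequality applies again. ∎

## B Proofs of the Lower Bounds

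### B.1 A Family of Instances

Choose $L\le H-1$ and *stakes* $0<\delta_1\le\dots\le\delta_L$ with $\sum_T\delta_T\le1/256$. Define
$$\sigma_T=64\sum_{T'>T}\delta_{T'}\in[0,\tfrac14],\qquad\phi_T(p)=\tfrac14p^2+\sigma_Tp.$$
A *cell* is a commitment $z=(T_z,p_z)$ with $T_z\le L$ and $p_z=\frac12+4j\sqrt{\delta_{T_z}}\le1$ for some integer $j\ge0$. We say that $(T,p)$ *lies in* $z$ if $T=T_z$ and $|p-p_z|<2\sqrt{\delta_T}$. A commitment lies in at most one cell.

Given sets $X$ and $Y$ of cells, we build two MDPs, each with a single decision at time 0. Either agent may idle for reward zero, and an idle provider never flips $u$.

- The provider may instead choose $x\in X$. It earns $\delta_{T_x}-\phi_{T_x}(p_x)<0$. The feature flips at time $T_x$ with probability $p_x$, and otherwise never.
- The recipient may instead choose $y\in Y$. It pays a price $p_y^2/4$, and receives $p_y/2+\sigma_{T_y}$ at step $T_y$ if $u=u^+$ then.

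The recipient's return lies in $[-\frac14,\frac12]$, and $u^+$ only adds reward, so Assumption 1 holds. Define the increasing affine function
$$\ell_y(p)=-\tfrac14p_y^2+(\tfrac12p_y+\sigma_{T_y})p=\phi_{T_y}(p)-\tfrac14(p-p_y)^2.$$
Then $v^{\rm r}(T,p)$ is the maximum of $0$ and the values $\ell_y(p)$ over $y\in Y$ with $T_y\ge T$.

**Lemma 4.** Every $z\in X$ has $v^{\rm p}(z)=\delta_{T_z}-\phi_{T_z}(p_z)$, and every $z\in X\cap Y$ has joint value $\delta_{T_z}$. If a feasible $(T,p)$ has positive joint value, then it lies in a cell $z\in X\cap Y$, and its joint value is at most $\delta_T-\frac14(p-p_z)^2$.

*Proof.* Let $T\le L$. A provider action that flips $u$ by time $T$ with probability $p'$ earns at most $\delta_T-\phi_T(p')$. For $p'=0$ this holds because rewards are non-positive. Otherwise it holds because $\delta_T$ is non-decreasing and $\sigma_T$ is non-increasing in $T$. Since $\phi_T$ is convex and increasing, mixing actions gives
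$$v^{\rm p}(T,p)\le\delta_T-\phi_T(p), \tag{6}$$
with equality at the cells of $X$.

Suppose $(T,p)$ has positive joint value. Then $v^{\rm r}(T,p)=\ell_z(p)$ for some $z\in Y$ with $T_z\ge T$. Since $\ell_z$ is affine and increasing, some action in the provider's optimal mixture has a positive sum of its reward and $\ell_z(p')$. This is impossible when $p'=0$. So the action is some $x\in X$ with $T_x\le T\le T_z$, and
$$\delta_{T_x}-\tfrac14(p_x-p_z)^2-(\sigma_{T_x}-\sigma_{T_z})p_x>0.$$
If $T_x<T_z$, the last term subtracts at least $32\delta_{T_z}$. If $T_x=T_z$ and $x\ne z$, the middle term subtracts at least $4\delta_{T_x}$. Hence $x=z$ and $T=T_z$.

Adding $\ell_z(p)$ to (6) gives the stated upper bound, whose positivity places $(T,p)$ in $z$. Finally, $\ell_z(p_z)=\phi_{T_z}(p_z)$ shows that each $z\in X\cap Y$ attains $\delta_{T_z}$. ∎

The *uniform family* has all stakes equal to $\delta$ and $L=\min\{H-1,\lfloor1/(256\delta)\rfloor\}$. When $\delta$ is a constant multiple of $\epsilon$, it has $n=\Theta(K)$ cells.

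### B.2 Finding a Common Element

The next lemma is an asymmetric form of the lower bound of Babai, Frankl, and Simon (1986). We include a proof by standard information-theoretic means.

**Lemma 5.** Let $n\ge2$ and $\alpha\beta=1/n$. Each element of an $n$-element universe belongs to the provider's set $X$ with probability $\alpha$ and to the recipient's set $Y$ with probability $\beta$, all independently. Suppose a protocol always either outputs an element of $X\cap Y$ or gives up. If it gives up while $X\cap Y\neq\emptyset$ with probability at most $2^{-12}$, then $\beta B^{\rm p}+\alpha B^{\rm r}\ge1/64$.

*Proof.* Let $\Pi$ consist of the messages and all random coins. Given $\Pi$, the sets $X$ and $Y$ are independent. Put $x_i=\Pr(i\in X\mid\Pi)$ and $y_i=\Pr(i\in Y\mid\Pi)$.

Given $Y$ and the coins, the provider's bits form a prefix-free encoding of $\Pi$. Thus $I(X;\Pi)\le B^{\rm p}$. Since the coordinates of $X$ are independent,
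$$\sum_i\mathbb E\,D(x_i\|\alpha)\le B^{\rm p},$$
where $D$ compares Bernoulli distributions. For $x\le\alpha/2$ we have $D(x\|\alpha)\ge(\alpha-x)^2/(2\alpha)\ge\alpha/8$. So the expected number of $i$ with $x_i<\alpha/2$ is at most $8B^{\rm p}/\alpha$. Likewise, the expected number with $y_i<\beta/2$ is at most $8B^{\rm r}/\beta$.

Let $S=|X\cap Y|$, and let $F$ be the event of giving up. Then $\Pr(F)\ge\Pr(S=0)=(1-1/n)^n\ge1/4$, and
$$\mathbb E[S\mathbf 1_F]=\mathbb E\Big[\mathbf 1_F\sum_ix_iy_i\Big]\ge\frac{\alpha\beta}4\Big(\frac n4-\frac{8B^{\rm p}}\alpha-\frac{8B^{\rm r}}\beta\Big)=\frac1{16}-2(\beta B^{\rm p}+\alpha B^{\rm r}).$$
Since $\mathbb ES^2\le2$, the Cauchy–Schwarz inequality gives $\mathbb E[S\mathbf 1_F]\le\sqrt{2\cdot2^{-12}}<1/32$. The two bounds imply the lemma. ∎

### B.3 Proof of Theorem 5

Use the uniform family with stake $\delta$. After the agents agree on a commitment, let each send one bit saying whether it lies in a cell of that agent's set. They output the cell if both say yes, and give up otherwise. By Lemma 4, giving up while $X\cap Y\neq\emptyset$ means a loss of at least $\delta$. This event therefore has probability at most $\epsilon/\delta$.

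**Proof of (a).** Take $\delta=2^{12}\epsilon$, $\kappa=\min\{k,n\}=\Theta(k)$, $\alpha=\kappa/n$, and $\beta=1/\kappa$. Lemma 5 gives
$$(B^{\rm p}+1)/\kappa+\kappa(B^{\rm r}+1)/n\ge1/64,$$
so one of the two terms is at least $1/128$.

**Proof of (b).** Bottesch, Gavinsky, and Klauck (2015, Theorems 1 and 20) prove the following for some constant $\xi>0$. For every $0\le I'\le n$, there is a distribution of $(X,Y)$ with mutual information at most $I'$ under which every deterministic protocol deciding disjointness with error at most $\xi$ uses $\Omega(\sqrt{n(1+I')})$ bits in the worst case.

Use this distribution with $I'=\min\{I,n\}$, and take $\delta=2\epsilon/\xi$. Answering "disjoint" upon giving up has error at most $\xi/2$. Cutting the protocol off after $2(B^{\rm p}+B^{\rm r}+2)/\xi$ bits adds error at most $\xi/2$, by Markov's inequality. Fixing the coins yields a deterministic protocol to which the cited bound applies. ∎

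### B.4 Proof of Theorem 6

Use the uniform family with $\delta=4\epsilon$, and give the provider all $n$ cells. Let recipient $0$ hold all cells, with every price raised by $\delta$. Let recipient $z$ be the same, except that cell $z$ keeps its original price. Assumption 1 still holds. The prior is uniform over the $n$ recipients $z$.

By Lemma 4, no commitment has positive joint value with recipient $0$. Recipient $z$'s value is the maximum of recipient $0$'s value and the value for $Y=\{z\}$. Its optimum is therefore $\delta$, and any commitment not lying in $z$ loses at least $\delta$.

Suppose recipients $z$ and $0$ value $(T,p)$ differently. Then $T_z\ge T$, $\ell_z(p)>0$, and
$$\ell_z(p)>\ell_y(p)-\delta\quad\text{for every cell }y\text{ with }T_y\ge T. \tag{7}$$
Since $\ell_z(p)\le\frac34p-\frac1{16}$, we have $p>1/12$. If $T_z>T$, then $y=(T,p_z)$ has $\ell_y(p)-\ell_z(p)\ge64\delta p>\delta$, contrary to (7). So $T_z=T$. If another cell $y$ of time $T$ has $p_y$ weakly between $p$ and $p_z$, then $\ell_y(p)-\ell_z(p)\ge\frac14(p_y-p_z)^2\ge4\delta$, again contrary to (7). Each offer thus distinguishes at most two recipients $z$ from recipient $0$.

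Fix the coins and run the protocol against recipient $0$. Its first $\lfloor n/8\rfloor$ offers distinguish at most $n/4$ recipients. If it stops within that many offers, its commitment lies in at most one cell. Each remaining $z$ either causes more than $n/8$ offers or suffers loss at least $\delta$. For $n\ge4$, at least half of all $z$ remain.

Averaging over the coins, a loss of at least $\delta$ has probability at most $\epsilon/\delta=1/4$. So with probability at least $1/4$ there are more than $n/8$ offers. ∎

### B.5 Proof of Theorem 7

**The instance.** Put $\delta=2^{13}\epsilon$ and $\Delta=\epsilon^{5/8}$, so that $\Delta\ge\delta$ for small $\epsilon$. Give the first $\lfloor1/(512\delta)\rfloor$ times stake $\delta$, and the next $\lfloor1/(512\Delta)\rfloor$ times stake $\Delta$. These times fit within the horizon because $H\ge1/\epsilon$. There are $n=\Theta(\epsilon^{-3/2})$ cells of small stake and $\Theta(\epsilon^{-15/16})$ cells of large stake. Let
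$$\beta=\epsilon^{9/16},\qquad\alpha=1/(n\beta)=\Theta(\epsilon^{15/16}).$$

We may assume $k\le c_0\epsilon^{-15/16}$ for a small constant $c_0$, since otherwise there is nothing to prove. Then there is a set $Z$ of $k$ large-stake cells, and $\Delta/k>\beta\delta$. Draw sets $X$ and $Y$ of small-stake cells as in Lemma 5. The provider holds $X\cup Z$. With probability $1/2$ the recipient holds one uniformly random cell of $Z$, and otherwise it holds $Y$.

**The opening reveals nothing.** By Lemma 4, all the offers lying in one cell of $Z$ together contribute at most $\Delta/(2k)$ to the EUS, with equality only if the cell itself is offered. The offers lying in one small-stake cell contribute at most $\beta\delta/2<\Delta/(2k)$. Other offers contribute nothing. The query $Z$ has EUS $\Delta/2$, so it is the unique maximizer. By Lemma 4, its annotations do not depend on $X$. The opening can therefore be simulated without communication.

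**The reply must be long.** Condition on the recipient holding $Y$. The expected loss is then at most $2\epsilon$, and the reply has expected length at most $2B^{\rm r}$. Replace the final announcement by the following exchange. If the provider's chosen commitment lies in a cell of $X$, the provider names that cell, and the recipient says whether it belongs to $Y$. The agents output the cell if it does, and give up in all other cases.

By Lemma 4, this protocol gives up while $X\cap Y\neq\emptyset$ with probability at most $2\epsilon/\delta=2^{-12}$. Lemma 5 gives
$$\beta\lceil\log_2(n+1)\rceil+\alpha(2B^{\rm r}+1)\ge1/64.$$
The first term tends to zero with $\epsilon$, so $B^{\rm r}=\Omega(1/\alpha)=\Omega(\epsilon^{-15/16})$. ∎
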